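\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{examples}[theorem]{EXAMPLES}
\newtheorem{remark}[theorem]{REMARK}

\newcommand{\id}{1'}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lv}{\operatorname{lv}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sle}{\sqsubseteq}
\newcommand{\nsle}{\not\sqsubseteq}

\title[A dichotomy for qualitative networks]{A dichotomy for qualitative networks over symmetric relation algebras with a universal representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A constraint network over a finite relation algebra may be interpreted in the ordinary (strong) representations of the algebra, or in the qualitative representations of Hirsch, Jackson and Kowalski. The two notions of satisfiability agree if the algebra has a universal representation, one into which every consistent atomic network embeds. We prove that for every finite symmetric relation algebra with a universal representation the network satisfaction problem is in {\bf P} or is {\bf NP-complete}, according to a decidable criterion. This was previously known when the universal representation is homogeneous.

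The first half of the proof applies to every finite symmetric relation algebra with a strong representation: unless the atoms, with at most one exception, can be arranged in levels obeying a simple monotonicity law, both strong and qualitative satisfaction are {\bf NP}-hard. To obtain the dichotomy for qualitative satisfaction over such an algebra we need only assume that the consistent atomic networks with at most three diversity atoms are strongly satisfiable.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each edge of a complete graph carries a list of colours, and that we must colour the edges from their lists while avoiding certain coloured triangles. If the colours are the distances $1,2,3$ and we must respect the triangle inequality, the problem is easy: propagate upper bounds and take every distance as large as possible. If there are three colours and we must avoid triangles showing all three, the problem is again easy, but now the reason is a structure theorem of Gallai. If to the second problem we add a fourth colour, subject to no restriction at all, it becomes {\bf NP-complete}. Each of these is a network satisfaction problem over a finite relation algebra, and one would like to read its complexity from the composition table. Hirsch posed this as the \emph{Really Big Complexity Problem} \cite{Hir96}.

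For strong representations and arbitrary finite algebras there is no effective answer. The satisfaction problem can be undecidable \cite{Hir99}, and it is undecidable whether it belongs to {\bf P} \cite{BK23}. Hirsch, Jackson and Kowalski \cite{HJK19} showed that qualitative representations behave better, in that qualitative satisfaction is always in {\bf NP}. They also singled out a class on which the two semantics coincide, the algebras with a \emph{universal representation}. For these algebras, checking triangles decides the satisfiability of atomic networks, which is the usual starting point of reasoning with a qualitative calculus. Their complexity classification is described as wide open in \cite{BJKKW25}.

Here we carry out the classification for \emph{symmetric} algebras, those in which every element is its own converse. We define a decidable property of composition tables, \emph{tameness}. For a finite symmetric relation algebra with a universal representation, network satisfaction is in {\bf P} if the algebra is tame and is {\bf NP-complete} otherwise (Theorem~\ref{thm:universal}). In a tame algebra the atoms are arranged in levels, much like distances, and each level is either unconstrained internally or governed by Gallai's theorem. So the two easy examples above display the main sources of tractability.

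\subsection{Universal vs.\ normal representations}
The earlier dichotomies for unboundedly many atoms assume a \emph{normal} representation, that is, a universal representation which is also homogeneous. Homogeneity allows solutions of small networks to be glued together. A universal representation only guarantees that a single new point can be added over a pair of old ones. The Gallai algebras of Example~\ref{ex}.\ref{ex:gallai} show that the difference affects the answer as well as the proof.

In place of homogeneity we use modules. Every strong representation of a finite symmetric algebra splits into layers, and each layer either has no non-trivial modules or forbids no triangle with a repeated colour. In the absence of modules, a polymorphism that depends on two coordinates yields a near copy of the square of the representation, and from this we read off the levels. The argument needs nothing but a strong representation. It therefore gives a hardness theorem for both semantics over \emph{all} finite symmetric strongly representable algebras (Theorem~\ref{thm:graded}). Universality enters at one point only, and then only for networks with at most three colours. Theorem~\ref{thm:main} states the dichotomy for qualitative satisfaction under this weaker assumption.

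\subsection{Historical remarks}
Dichotomies are known for algebras with at most three atoms \cite{CH04}, for algebras with at most four atoms \cite{BJKKW25}, and for symmetric algebras with a flexible atom \cite{BK22}. The closest result to ours is due to Bodirsky, Kone\v{c}n\'y and Winkler \cite{BKW26}. They prove that over a symmetric algebra with a normal representation the problem is {\bf NP-complete} or is solved by path consistency, and they determine the tractable cases up to first-order reductions. They also announce a dichotomy for all algebras with a normal representation. We do not recover their finer results.

Several ingredients have precedents. The removal of a matching atom comes from \cite{BKW26}, and our gradings generalise the linear orders on atoms used there. A polynomial algorithm for the three-colour Gallai algebra is given in \cite{BJKKW25}, and ours uses the same kind of recursion. Lemma~\ref{lem:flexible} is an instance of the hardness results of \cite{BK22}, proved directly. Layers correspond to Comer's extensions \cite{Com83}. Lemma~\ref{lem:projective} is a standard type of reduction in promise constraint satisfaction \cite{BBKO21}, and the map onto a path in Lemma~\ref{lem:lists} is familiar from the theory of retracts \cite{JMP86}.

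\subsection{Notation}
We write $+$ for join, $\comp$ for composition and $\id$ for the identity, and we identify an element of a finite algebra with the set of atoms below it. From now on, unless we say otherwise, $\A$ is a finite symmetric relation algebra with a strong representation on a non-empty base $D$. As in \cite{HJK19}, this includes the requirement that $1$ is represented by $D\times D$. It follows that $\id$ is an atom. The other atoms are called \emph{colours}.

\section{Background}

A triple of atoms $(a,b,c)$ is \emph{consistent} if $c\leq a\comp b$ and \emph{forbidden} otherwise. By symmetry and the Peircean law, the order of the entries does not matter. The triple $(\id,a,b)$ is consistent exactly when $a=b$. A set $E$ of atoms containing $\id$ is an \emph{equivalence} if $E\comp E=E$.

\begin{definition}
A \emph{labelling} of a set $X$ is a symmetric map $\mu$ from $X\times X$ to the atoms such that $\mu(x,x)=\id$ and $(\mu(x,y),\mu(y,z),\mu(x,z))$ is consistent for all $x,y,z$. Two points are \emph{merged} if their label is $\id$. A \emph{network} $(N,\lambda)$ is a finite set $N$ with a map $\lambda\colon N\times N\to\A$. A \emph{solution} of it is a labelling $\mu$ of $N$ with $\mu(x,y)\leq\lambda(x,y)$ for all $x,y$.
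\end{definition}

Finite labellings are the consistent atomic networks of \cite{HJK19}. Being merged is an equivalence relation, and merged points have the same label to every point. When we describe a network, labels are symmetric and those not mentioned are $1$.

A \emph{qualitative representation} amounts to a labelling without distinct merged points in which every consistent triple occurs on some triangle \cite[Lemma~3]{HJK19}. A \emph{strong representation} amounts to a labelling $\rho$ without distinct merged points that has the \emph{witness property}: whenever $(\rho(x,y),b,c)$ is consistent there is $z$ with $\rho(x,z)=b$ and $\rho(z,y)=c$. In particular every colour occurs at every point.

A network \emph{embeds} into a representation if some map of its nodes to the base, not necessarily injective, respects the labels. It is \emph{strongly} or \emph{qualitatively satisfiable} if it embeds into some representation of that kind. So a strongly satisfiable network is qualitatively satisfiable, and a qualitatively satisfiable network has a solution. A strong representation is \emph{universal} if every finite labelling embeds into it, and then the three conditions are equivalent. Qualitative satisfiability is in {\bf NP} \cite[Theorem~15]{HJK19}.

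We use two substantial results from the literature. A \emph{polymorphism} of a finite relational structure is an operation that preserves its relations.

\begin{theorem}[Bulatov \cite{Bul11}]\label{thm:bulatov}
Let $\mathbf T$ be a finite structure whose relations include all subsets of its domain. If, for every two-element subset, some polymorphism restricts to a semilattice, majority or minority operation on that subset, then the constraint satisfaction problem $\mathrm{CSP}(\mathbf T)$ is in {\bf P}. Otherwise it is {\bf NP-complete}.
\end{theorem}

We call the condition in this theorem \emph{Bulatov's condition}.

\begin{theorem}[Gallai \cite{Gal67}, see \cite{GS04}]\label{thm:gallai}
Let the edges of a finite complete graph with at least two vertices be coloured so that no triangle has three colours. Then the vertices can be partitioned into at least two parts so that the edges between any two parts have a single colour, and at most two colours occur between parts altogether.
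\end{theorem}

We also use the {\bf NP}-completeness of list homomorphism to the reflexive $4$-cycle \cite{FH98}, and of the following Boolean problems, all instances of Schaefer's theorem \cite{Sch78}: 3SAT, positive 1-in-3 SAT, positive not-all-equal SAT, and the satisfiability of constraints $v_2\in\set{v_1,v_3}$, $v=0$ and $v=1$.

\section{Gradings and Examples}

A colour $m$ is a \emph{matching atom} if $m\comp m=\id$ and $m\comp s=s$ for every other colour $s$. There is at most one. Let $\A^-$ be obtained by deleting it from the atom structure, and let $\A^-=\A$ if there is none. Keeping one end of each $m$-edge turns a strong representation of $\A$ into one of $\A^-$. A network over $\A^-$ is also a network over $\A$, with the same solutions.

\begin{definition}
A \emph{grading} is a map $\lv$ from the atoms onto $\set{0,\dots,k}$, taking the value $0$ at $\id$ only, such that
\begin{equation}\tag{G}\label{G}
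\begin{gathered}
\text{if $(a,b,d)$ is consistent, $\lv(a)\leq\lv(c)\leq\lv(d)$ and $\lv(a)<\lv(d)$,}\\
\text{then $(c,b,d)$ is consistent.}
\end{gathered}
\end{equation}
The \emph{levels} are the sets $L_j=\lv^{-1}(j)$, and $E_j=L_0\cup\dots\cup L_j$. We put $a*b=a$ if $\lv(a)\geq\lv(b)$, and $a*b=b$ otherwise.
\end{definition}

Thus an entry of a consistent triple that lies below the top level of the triple may be raised, as far as that level. In particular, consistency depends only on the top entries and on the levels of the others.

\begin{lemma}\label{lem:basic}
Suppose $\A^-$ is graded.
\begin{enumerate}
\item\label{b:iso} If $\lv(c)\leq\lv(d)$ then $(c,d,d)$ is consistent.
\item\label{b:star} The operation $*$, applied coordinatewise, preserves consistent triples. Hence if $\mu,\nu$ are labellings of a set over $\A^-$ then so is $\mu*\nu$.
\item\label{b:qual} Every network over $\A$ that has a solution is qualitatively satisfiable.
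\end{enumerate}
\end{lemma}
\begin{proof}
For \eqref{b:iso}, apply \eqref{G} to $(\id,d,d)$. For \eqref{b:star}, let $\ell$ be the highest level in two consistent triples. Select the first triple if it has an entry of level $\ell$, and the second otherwise. The operation keeps the entries of level $\ell$ in the selected triple, and raises its other entries to levels at most $\ell$. So \eqref{G} applies.

For \eqref{b:qual}, let $d$ be a colour of the top level. Then $(c,d,d)$ is consistent for every atom $c$ of $\A$. Place the solution beside a strong representation, join the two by $d$, and identify merged points. The result is a qualitative representation. If $\A^-$ has no colours, every solution already embeds into the strong representation, which has one or two points.
\end{proof}

\begin{definition}
Let $L=L_\ell$, with $\ell\geq1$, be a level of a grading. A subset of $L$ is \emph{free} if all triples from it are consistent. Colours $x,y\in L$, possibly equal, are \emph{twins} if $(x,y,w)$ is consistent for all $w\in L$. We call $L$ a \emph{Gallai level} if it is not free and
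\begin{enumerate}
\item being twins is an equivalence relation on $L$,
\item two of the entries of any consistent triple from $L$ are twins, and
\item $E_\ell$ is an equivalence.
\end{enumerate}
If $L$ is free or Gallai, $T$ is a class of twins in $L$ and $j<\ell$, let
\[
\Gamma_j=\set{(x,y)\in T\times T: (e,x,y)\text{ is consistent for }e\in L_j}.
\]
Let $\mathbf T$ be the structure on $T$ whose relations are $\Gamma_0,\dots,\Gamma_{\ell-1}$ and all subsets of $T$. The grading is \emph{tame} if every level $L_\ell$ with $\ell\geq 1$ is free or Gallai and every such $\mathbf T$ satisfies Bulatov's condition. The algebra $\A$ is \emph{tame} if $\A^-$ has a tame grading.
\end{definition}

Tameness can be checked by a finite search. By \eqref{G}, the relations $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ are reflexive and symmetric, with $\Gamma_0$ being equality. Also by \eqref{G}, if $x,y\in L$ and $(e,x,y)$ is consistent for some $e\in E_{\ell-1}$, then $x,y$ are twins. Similarly, if $x\in L$ lies below $E_{\ell-1}\comp E_{\ell-1}$, then $x$ is a twin of every colour in $L$. Hence
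\begin{equation}\label{eq:lower}
\begin{gathered}
\text{if $L$ is not free, being twins is transitive and $E_\ell$ is an equivalence,}\\
\text{then $E_{\ell-1}$ is an equivalence.}
\end{gathered}
\end{equation}

\begin{examples}\label{ex}
\begin{enumerate}
\item Take colours $1,\dots,n$, read $\id$ as $0$, and let the consistent triples be those obeying the triangle inequalities. Then $\lv(i)=i$ is a tame grading.

\item\label{ex:gallai} Take $n\geq3$ colours and forbid the triples of three distinct colours. The colours form a single Gallai level in which each class of twins is a singleton, so the algebra is tame. Any witness required in a finite labelling can be supplied, either by duplicating a point or by adding a point joined to all others in one colour. Two labellings can be placed side by side. So a chain of finite labellings yields a universal representation.

No universal representation is homogeneous. To a triangle of colour $b$ we can add a point joined to it by $a,a,b$, or a point joined to it by $b,c,c$, but not both. Nor is there a grading with singleton levels: if $\lv(a)<\lv(b)<\lv(c)$, then \eqref{G} would turn $(a,a,c)$ into $(b,a,c)$.

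\item Add to the previous algebra a colour $z$ that lies in no forbidden triple of colours. Putting $z$ on a second level gives a grading, but the first level is now neither free nor Gallai.

\item Take colours $e,z$ and $t_i$ for $i\in\mathbb Z_4$, and forbid the triples $(e,e,t_i)$ and $(e,t_i,t_{i+2})$. There is a grading with $L_1=\set e$ and the other colours in $L_2$. Both levels are free, but on $L_2$ the graph $\Gamma_1$ contains an induced reflexive $4$-cycle. This will make the problem hard.

\item If $(a,a,a)$ is forbidden for a colour $a$ that is not a matching atom, then $\A^-$ has no grading, by Lemma~\ref{lem:basic}.\ref{b:iso}.
\end{enumerate}
\end{examples}

\section{Algebras without a grading}

Call a strong representation $\rho$ \emph{hard} if some {\bf NP-complete} problem has a polynomial-time reduction that sends yes instances to networks embedding into $\rho$, and no instances to networks without a solution. Both strong and qualitative satisfiability are then {\bf NP}-hard.

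For colours $s,b$ write $s\to b$ if $s\comp b\neq s$. As $s\comp b\neq0$, this means that $(s,b,b')$ is consistent for some atom $b'\neq s$. Call $\A$ \emph{connected} if this digraph is strongly connected. A \emph{module} of $\rho$ is a set $M\subseteq D$ such that each point outside $M$ is joined to $M$ in a single colour. We say that $\rho$ is \emph{prime} if $D$ is its only module with at least two points.

\begin{lemma}\label{lem:module}
If $\A$ is connected and has a strong representation that is not prime, then $\A$ has a grading with all colours on one level.
\end{lemma}
\begin{proof}
Let $M\neq D$ be a module with at least two points. Let $I$ be the set of colours inside $M$, and $O$ the set of colours on edges leaving $M$. Suppose $(s,b,b')$ is consistent, where $s,b$ are colours and $b'\neq s$.

If $s\in O$, take $x\in M$ and $u\notin M$ with $\rho(x,u)=s$. A point $z$ with $\rho(x,z)=b$ and $\rho(z,u)=b'$ cannot lie in $M$, so $b\in O$. If $b\in I$, take $x,y\in M$ with $\rho(x,y)=b$. A point $z$ with $\rho(x,z)=s$ and $\rho(z,y)=b'$ must lie in $M$, so $s\in I$.

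By connectedness, $I$ and $O$ both contain every colour. Hence $(b,s,s)$ is consistent for all colours $b,s$, which is what \eqref{G} requires for a single level.
\end{proof}

For $X\subseteq D$, a \emph{product labelling} of $X^3$ is a labelling $\mu$ such that $\mu(\bar x,\bar y)$ is always one of $\rho(x_1,y_1)$, $\rho(x_2,y_2)$, $\rho(x_3,y_3)$. It is \emph{projective} if, for some $i$, two triples are merged exactly when they agree in coordinate $i$.

\begin{lemma}\label{lem:projective}
If $|D|\geq2$ and every product labelling of $D^3$ is projective, then $\rho$ is hard.
\end{lemma}
\begin{proof}
Fix $p\neq q$ in $D$. There are finitely many atoms, so by compactness there is a finite $X\supseteq\set{p,q}$ such that every product labelling of $X^3$ is projective on $\set{p,q}^3$.

Given an instance of positive 1-in-3 SAT, take a node $o$, a node for each variable, and a copy of $X^3$ for each clause. Inside a copy, label $(\bar x,\bar y)$ by $\rho(x_1,y_1)+\rho(x_2,y_2)+\rho(x_3,y_3)$. In the copy for the clause $(v_1,v_2,v_3)$, join the nodes $(p,p,p)$, $(q,p,p)$, $(p,q,p)$, $(p,p,q)$ by $\id$ to $o,v_1,v_2,v_3$ respectively.

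Given a satisfying assignment, send $o$ and the false variables to $p$, send the true variables to $q$, and project each copy onto its true coordinate. This embeds the network into $\rho$. Conversely, in any solution each clause has exactly one variable that is not merged with $o$.
\end{proof}

The next lemma is the heart of the paper.

\begin{lemma}\label{lem:grid}
If $\rho$ is prime, $|D|\geq3$, and some product labelling $\mu$ of $D^3$ is not projective, then $\A$ has a grading.
\end{lemma}
\begin{proof}
\emph{Finding a plane.} A \emph{line} is obtained by varying one coordinate, and a \emph{plane} by varying two. On a line, $\mu$ agrees with $\rho$ except at merged pairs, so each class of merged points is a module. Hence every line is either \emph{collapsed} to one class, or \emph{faithful}, that is, a copy of $\rho$. Some line is faithful, since $(p,p,p)$ and $(q,q,q)$ are not merged when $p\neq q$.

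Suppose no plane has faithful lines in both of its directions. In a plane containing a faithful line, the lines crossing it are collapsed, so the lines parallel to it are faithful. Applying this twice, all lines in one direction are faithful and all others are collapsed. Then $\mu$ is projective, a contradiction.

So we may restrict $\mu$ to a plane $D\times D$ with a faithful row $D\times\set y$ and a faithful column $\set x\times D$. Exchanging coordinates if necessary, either all rows and columns are faithful or some row is collapsed. Let $Y\neq\varnothing$ be the set of $y$ whose row is faithful.

\emph{All columns are faithful.} We may suppose there are $y\in Y$ and $y_0\notin Y$. If column $x$ were collapsed, $(x,y)$ would be merged with the whole of row $y_0$. For $u\neq x$ we would get $\rho(u,x)=\mu((u,y),(u,y_0))=\rho(y,y_0)$. This makes $D\setminus\set x$ a module, contrary to primeness.

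\emph{Points in different rows are not merged.} Suppose $(x,y)$ and $(x',y')$ are merged, with $y\neq y'$. For $v\notin\set{y,y'}$ we have
\[
\rho(v,y)=\mu((x,v),(x',y'))\in\set{\rho(x,x'),\rho(v,y')},
\]
and likewise $\rho(v,y')\in\set{\rho(x,x'),\rho(v,y)}$. So $\rho(v,y)=\rho(v,y')$, and $\set{y,y'}$ is a module, again contrary to primeness.

\emph{Comparing atoms.} Let $O$ be the set of colours on edges leaving $Y$, which is empty if $Y=D$. Let $E$ consist of the other atoms. By the witness property, applied to the edges leaving $Y$, the set $E$ is an equivalence. For $e=(x,x')$ and $f=(y,y')$ with $y\in Y$, write $e\times f=\mu((x,y),(x',y'))$. Then:
\begin{enumerate}
\item[(i)] $e\times f$ is one of $\rho(e),\rho(f)$, and is a colour unless both are $\id$;
\item[(ii)] if exactly one of $\rho(e),\rho(f)$ is in $O$, then $e\times f$ is that one.
\end{enumerate}
We have just proved (i). For (ii), the triangle $(x,y),(x',y),(x',y')$ has sides $\rho(e)$, $\rho(f)$ and $e\times f$, so $e\times f\notin E$.

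Write $a\sle c$ if $a,c\in O$, or if there are such $e,f$ with $\set{\rho(e),\rho(f)}=\set{a,c}$ and $e\times f=c$. This relation is reflexive, and any two atoms are comparable. No colour is $\sle\id$, and no atom of $O$ is $\sle$ an atom of $E$. We claim:
\begin{equation}\tag{R}\label{R}
\begin{gathered}
\text{if $(a,b,d)$ is consistent, $a\sle c\sle d$, and $c\nsle a$ or $d\nsle c$,}\\
\text{then $(c,b,d)$ is consistent.}
\end{gathered}
\end{equation}

First let $c\in O$. Then $d\in O$, so $d\sle c$, so $c\nsle a$ and $a\in E$. Take $y\in Y$ and $u\notin Y$ with $\rho(y,u)=d$, and take $y'$ with $\rho(y,y')=a$ and $\rho(y',u)=b$. Let $(x,x')$ have colour $c$. By (ii), and because row $u$ is collapsed, the triangle $(x,y),(x',y'),(x,u)$ has sides $c,b,d$.

Now let $c\in E$. Consider points $u,u',u''$ with $\rho(u,u')=a$, $\rho(u',u'')=b$ and $\rho(u,u'')=d$, and a pair $(v,v')$ labelled $c$. If $v\in Y$ then $v'\in Y$, and the triangle $(u,v),(u',v'),(u'',v')$ has sides $(\alpha,b,\delta)$, where $\alpha\in\set{a,c}$ and $\delta\in\set{c,d}$. If $u\in Y$, the same holds for the triangle $(v,u),(v',u'),(v',u'')$.

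If $d\nsle c$, choose $(u,u')$, $(v,v')$ and the order of coordinates to exhibit $a\sle c$, and obtain $u''$ from the witness property. Then $\alpha=c$ by this choice, and $\delta=d$ because $d\nsle c$. If $c\nsle a$, choose $(u,u'')$ and $(v,v')$ to exhibit $c\sle d$, and obtain $u'$ from the witness property. Then $\delta=d$ by this choice, and $\alpha=c$ because $c\nsle a$. This proves \eqref{R}.

\emph{The grading.} The transitive closure of $\sle$ is a total preorder with $\id$ alone at the bottom. Let $\lv$ number its classes. If $\lv(x)<\lv(y)$ then $x\sle y$ and $y\nsle x$. Let $a,b,c,d$ satisfy the hypotheses of \eqref{G}.

If $\lv(c)<\lv(d)$, take a chain $a=c_0\sle\dots\sle c_n=c$. Each $c_i$ has level below that of $d$, so \eqref{R} lets us replace $a$ by $c_1,\dots,c_n$ in turn.

If $\lv(c)=\lv(d)$, take a shortest chain $c=c_0\sle\dots\sle c_n=d$. All its members have the level of $d$. For $j\geq i+2$ we have $c_i\nsle c_j$, and hence $c_j\sle c_i$. We show by downward induction that $(c_i,b,d)$ is consistent. For $i\geq n-1$ this is \eqref{R} applied to $a\sle c_i\sle d$. Let $i\leq n-2$, and suppose $(d,b,c_{i+1})$ is consistent. Applying \eqref{R} to $d\sle c_i\sle c_{i+1}$ shows that $(c_{i+1},b,c_i)$ is consistent. For $j=i+2,\dots,n$ in turn, applying \eqref{R} to $c_{j-1}\sle c_j\sle c_i$ shows that $(c_j,b,c_i)$ is consistent. The case $j=n$ completes the induction, and the case $i=0$ gives \eqref{G}.
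\end{proof}

\begin{theorem}\label{thm:graded}
Let $\A$ be a finite symmetric relation algebra with a strong representation $\rho$. If $\A^-$ has no grading, then $\rho$ is hard. In particular, strong and qualitative satisfiability of networks over $\A$ are both {\bf NP}-hard.
\end{theorem}
\begin{proof}
Suppose $\rho$ is not hard. For distinct colours $s,b$, the element $s\comp b=b\comp s$ cannot equal both, so $s\to b$ or $b\to s$. The strong components of $\to$, which we call \emph{layers}, can therefore be listed as $K_1,\dots,K_r$ so that $s\comp b=s$ whenever $b$ is in an earlier layer than $s$. Put $K_0=\set\id$. A triple that does not lie within one layer is consistent exactly when it has the form $(b,s,s)$ with $b$ in an earlier layer than $s$. So each $F_j=K_0\cup\dots\cup K_j$ is an equivalence.

Call a layer \emph{thin} if it consists of one colour $m$ with $(m,m,m)$ forbidden. The layer $K_1$ is thin exactly when it consists of a matching atom.

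Suppose $K_j=\set m$ is thin and $j>1$. A labelling with atoms in $F_j$ has at most two $F_{j-1}$-classes. An $F_j$-class of $\rho$ has exactly two, and each has at least two points. Given an instance of positive not-all-equal SAT, take a node for each variable and three nodes $x_1,x_2,x_3$ for each clause $(v_1,v_2,v_3)$. Put
\[
\lambda(v_i,x_i)=F_{j-1},\quad \lambda(x_1,x_2)=\lambda(x_2,x_3)=\id+m,\quad \lambda(x_1,x_3)=F_j\setminus\set\id,
\]
and label all other pairs $F_j$. In a solution, $x_1,x_2,x_3$ cannot lie in one $F_{j-1}$-class, so the two classes give a satisfying assignment. Conversely, a satisfying assignment puts the nodes into the two classes. If $x_1,x_3$ are in the same class, send them to distinct points. Otherwise send $x_2$ to the same point as the one in its class. This embeds the network into $\rho$, so $\rho$ is hard, a contradiction.

Thus the colours of $\A^-$ are those of the layers that are not thin. Let $K_j$ be such a layer. Within one $F_j$-class of $\rho$, choose a point from each $F_{j-1}$-class. These points form a strong representation $\rho_j$ of the algebra with atoms $K_j\cup\set\id$ and the inherited consistent triples. This algebra is connected, $\rho_j$ has at least three points, and $\rho_j$ is not hard, since $\rho$ is not. If $\rho_j$ is not prime, Lemma~\ref{lem:module} grades the layer. If it is prime, Lemmas~\ref{lem:projective} and~\ref{lem:grid} do so.

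Stack these gradings in the order of the layers. Let $a,b,c,d$ satisfy the hypotheses of \eqref{G}. If $a$ is in the layer of $d$, then so are $b$ and $c$, and the grading of that layer applies. Otherwise $b=d$. Then $(c,d,d)$ is consistent, either because $c$ is in an earlier layer, or by \eqref{G} for the triple $(\id,d,d)$ in the layer of $d$. So $\A^-$ has a grading.
\end{proof}

\section{Hard levels}

Throughout this section we work in $\A^-$, with a fixed grading. We show that it is {\bf NP}-hard to decide whether a network has a solution, and then Lemma~\ref{lem:basic}.\ref{b:qual} transfers this to qualitative satisfiability. Each network has a distinguished node $o$. The \emph{list} of any other node $x$ is $\lambda(o,x)$, and its \emph{type} in a solution $\mu$ is $\mu(o,x)$.

\begin{lemma}\label{lem:flexible}
Suppose $p,q,r,z$ are distinct colours, and $(p,q,r)$ is the only forbidden triple of these colours, up to order. Then the existence of a solution is {\bf NP}-hard.
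\end{lemma}
\begin{proof}
Let $\set{\alpha,\beta,\gamma}=\set{p,q,r}$. Suppose $x$ has list $\beta+\gamma$, the list of $y$ is below $p+q+r$, and $\lambda(x,y)=\gamma$. Then the triangle $o,x,y$ says precisely that if $y$ has type $\alpha$ then $x$ has type $\gamma$.

We reduce from 3SAT, with three distinct variables in each clause. A variable is a node with list $p+q$, where $p$ means true. For each clause take nodes $y,y',y''$ with lists $p+q+r$, $q+r$ and $p+r$, and join $y'$ and $y''$ to $y$ by $r$. This says precisely that if $y$ has type $p$ then $y'$ has type $r$, and if $y$ has type $q$ then $y''$ has type $r$. So one of the three nodes must have type $r$, and any one of them can be the only such node. Join them to the three variables of the clause, by $p$ for a positive literal and by $q$ for a negative one. A node of type $r$ then forces its literal to be true.

Hence a solution gives a satisfying assignment. Conversely, a satisfying assignment gives suitable types. The prescribed edges away from $o$ contain no triangle, so all remaining edges may be coloured $z$.
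\end{proof}

\begin{lemma}\label{lem:twist}
Suppose $p,q,b,s,d$ are colours on one level such that
\begin{gather*}
(p,b,d),\ (q,s,d),\ (b,s,p),\ (b,s,q)\text{ are consistent,}\\
(p,q,b),\ (p,q,s),\ (q,b,d),\ (p,s,d)\text{ are forbidden.}
\end{gather*}
Then the existence of a solution is {\bf NP}-hard.
\end{lemma}
\begin{proof}
Say that the types $p,q$ are on \emph{side} $0$ and the types $b,s$ are on side $1$. We reduce from the problem with constraints $v_2\in\set{v_1,v_3}$, $v=0$ and $v=1$. A variable is a node with list $p+q+b+s$, cut down to one side if a unary constraint requires it.

For each ternary constraint take nodes $x_1,x_2,x_3$ with lists $q+b$, $p+q+b+s$ and $p+s$, and put $\lambda(x_1,x_2)=p+d$ and $\lambda(x_2,x_3)=q+d$. Link $x_i$ to $v_i$ by two further nodes. One has list $q+b$ and is joined to both by $p$. The other has list $p+s$ and is joined to both by $q$.

Consider a solution. If one of $x_i,v_i$ has type $q$, then so does the first linking node, and therefore the other of $x_i,v_i$ is on side $0$. The second linking node does the same for type $p$. So $x_i$ and $v_i$ are on the same side. The types of $x_1,x_2$ cannot be $q,b$ in either order, and those of $x_2,x_3$ cannot be $p,s$ in either order. So if $x_1,x_3$ are on the same side then $x_2$ is on that side too. The sides therefore give a satisfying assignment.

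For the converse, let $Z$ be any complete graph with edges coloured $p$ and $q$. Label $Z\times\set{0,1}$ as follows. Distinct points on the same side get their colour in $Z$. Points on opposite sides get $b$, $s$ or $d$, according as their first coordinates are joined by $p$, joined by $q$, or equal. This is a labelling, by the four given consistent triples and Lemma~\ref{lem:basic}.\ref{b:iso}.

Given a satisfying assignment, put $o$ on side $0$, and put $v_i$, $x_i$ and their linking nodes on the side given by the value of $v_i$. Give each node its own vertex of $Z$, with one exception: if $x_2$ is on a different side from $x_1$ or $x_3$, it shares the vertex of that node. This happens for at most one of the two, and their edge is then labelled $d$. Each remaining requirement of the network that is not already met prescribes the colour of one edge of $Z$, and these edges are distinct. So a suitable $Z$ exists.
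\end{proof}

The next lemma is the only place where we use any part of universality.

\begin{lemma}\label{lem:level}
Suppose every finite labelling over $\A$ with at most three colours is strongly satisfiable. If some level $L=L_\ell$ with $\ell\geq1$ is neither free nor Gallai, then the existence of a solution is {\bf NP}-hard.
\end{lemma}
\begin{proof}
Suppose that $L$ is not free and that the problem is not {\bf NP}-hard. We show that $L$ is Gallai. The assumption on labellings passes to $\A^-$, since a labelling without $m$-edges survives the choice of one end of each $m$-edge.

By Lemma~\ref{lem:basic}.\ref{b:iso}, a forbidden triple from $L$ has three distinct entries. So Lemma~\ref{lem:flexible} gives the \emph{tetrahedron rule}: if three of the four triples obtained by omitting an entry from $(w,x,y,z)\in L^4$ are consistent, then so is the fourth. (This is trivial if two entries coincide.) Consequently being twins is transitive. Also, for any $w\in L$, the relation
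\[
x\sim_w y\iff(x,y,w)\text{ is consistent}
\]
is an equivalence relation on every free subset of $L$.

If a colour $z$ above $L$ lay below $E_\ell\comp E_\ell$, then by \eqref{G} every $(x,y,z)$ with $x,y\in L$ would be consistent, and Lemma~\ref{lem:flexible} would apply. So $E_\ell$ is an equivalence, and by \eqref{eq:lower} so is $E_{\ell-1}$. It remains to find twins in each consistent triple. We first prove:
\begin{quote}
(P)\quad Let $K\subseteq L$ be free, with $|K|\leq3$, and let $(a,b,d)$ be a consistent triple from $L$ with $a\in K$. Then there are two entries $x,y$ of this triple such that $(x,y,k)$ is consistent for all $k\in K$.
\end{quote}

Let $n$ be the number of maps from $K\times K$ to the atoms. There is a finite complete graph $M$, with edges coloured from $K$, such that in any partition of its vertices into $n$ parts some part contains edges of every colour in $K$. To build it, start with one point, and for each colour in turn take $n+1$ copies of the current graph and join them by that colour. The property follows by induction and the pigeonhole principle.

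Label $\set{u,v}\cup(M\times K\times K)$ as follows. Join $u$ to $v$ by $a$, and join $(i,p,q)$ to $u$ by $p$ and to $v$ by $q$. Points with different first coordinates get their colour in $M$, and distinct points with the same first coordinate get $a$. As $K$ is free this is a labelling, so it embeds into a strong representation $\rho$. Take $z$ there with $\rho(z,u)=b$ and $\rho(z,v)=d$. Partition $M$ according to the map $(p,q)\mapsto\rho(z,(i,p,q))$. A part containing all the colours of $K$ gives a set of atoms $S=\set{t_{pq}:p,q\in K}$ such that
\[
(t_{pq},b,p),\qquad (t_{pq},d,q),\qquad (t,t',k)
\]
are consistent for all $p,q,k\in K$ and $t,t'\in S$. Since $E_\ell$ and $E_{\ell-1}$ are equivalences, $S\subseteq L$. By the tetrahedron rule, $S$ is free, $t_{pq}\sim_b t_{pq'}$ and $t_{pq}\sim_d t_{p'q}$.

Suppose that neither $\sim_b$ nor $\sim_d$ relates all of $S$. Then there are $p,p'$ whose rows lie in different $\sim_b$-classes, and $q,q'$ whose columns lie in different $\sim_d$-classes. On the four colours $t_{pq},t_{pq'},t_{p'q'},t_{p'q}$, the union of $\sim_b$ and $\sim_d$ is a reflexive $4$-cycle. Given an instance of list homomorphism to this cycle, keep its lists and label its edges $\id+b+d$. The types in any solution form a list homomorphism. Conversely, take $o$ and one point of each of the four types. Colour the sides of the cycle $b,d,b,d$ and its diagonals $a$. This is a labelling, and any list homomorphism pulls it back to a solution. So the problem is {\bf NP}-hard, contrary to assumption.

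By symmetry we may therefore suppose that $\sim_b$ relates all of $S$. For $t\in S$ and $k\in K$, the tetrahedron rule for $(t,t_{ka},b,k)$ shows that $(t,b,k)$ is consistent. Let $K_1$ be the set of $k\in K$ with $(b,d,k)$ consistent, so that $a\in K_1$. If $K_1=K$ then (P) holds.

Otherwise take any $p\in K_1$ and $q\in K\setminus K_1$, and let $s=t_{aq}$. The triples $(p,b,d)$, $(q,s,d)$, $(b,s,p)$ and $(b,s,q)$ are consistent, and $(q,b,d)$ is forbidden. The tetrahedron rule for $(b,s,d,q)$ shows that $(b,s,d)$ is forbidden. The rule for $(p,s,d,b)$ then shows that $(p,s,d)$ is forbidden. If $(p,q,b)$ were forbidden then so would $(p,q,s)$ be, by the rule for $(p,q,b,s)$, and Lemma~\ref{lem:twist} would apply. So $p\sim_b q$ for all such $p,q$, and $K$ is a single $\sim_b$-class. Thus $(a,b,k)$ is consistent for all $k\in K$. This proves (P).

Finally, let $(a,b,d)$ be a consistent triple from $L$ with no two entries twins. For $t\in L$, at least one of $(a,b,t)$, $(a,d,t)$, $(b,d,t)$ is consistent, by (P) with $K=\set{a,t}$. By the tetrahedron rule, exactly one or all three are. As there are no twins among $a,b,d$, after renaming them we can find $t_1$ for which only $(a,b,t_1)$ is consistent, and $t_2$ for which only $(a,d,t_2)$ is. The set $K=\set{a,b,t_1}$ is free. But $(a,d,t_1)$, $(a,t_2,b)$ and $(d,t_2,b)$ are all forbidden, which contradicts (P) for the triple $(a,d,t_2)$.
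\end{proof}

\begin{lemma}\label{lem:lists}
Let $T$ be a class of twins in a free or Gallai level $L_\ell$. Then $\mathrm{CSP}(\mathbf T)$ reduces in polynomial time to the existence of a solution.
\end{lemma}
\begin{proof}
Let $n=|T|$. In the given instance, eliminate the constraints $\Gamma_0$ by identifying variables, and drop constraints of the form $\Gamma_j(x,x)$. We first stretch the other constraints.

A \emph{thread} of level $j$ is a path of $2n$ constraints $\Gamma_j$, whose inner variables are new and all have the same list $W$. It permits exactly those pairs of values at its ends that are both $\Gamma_j$-adjacent to one component of the graph induced by $\Gamma_j$ on $W$.

Given $(p,q)\notin\Gamma_j$, let $W$ be the complement of a minimal subset of $T\setminus\set{p,q}$ that separates $p$ from $q$. The resulting thread excludes $(p,q)$. It permits every pair in $\Gamma_j$ with an entry in $W$. It also permits every pair outside $W$, since by minimality each vertex of the separator is adjacent to the component of $p$. So we may replace each constraint $\Gamma_j$ by one thread for each pair not in $\Gamma_j$. The result is a simple graph $X$, with lists on its vertices and levels on its edges. Any cycle of $X$ with an edge of level $j$ has at least $2n$ such edges.

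Form a network on $X\cup\set o$ with these lists, labelling each edge of level $j$ by $E_j$. The types in any solution satisfy the instance. Conversely, let $t\colon X\to T$ satisfy the instance. Call a labelling of $X\cup\set o$ \emph{admissible} if it gives level $\ell$ to every pair $(o,x)$ with $x\in X$, and level at most $j$ to every edge of level $j$. We claim that for all $x,y\in X$ there is an admissible $\mu$ such that
\begin{equation}\label{eq:sep}
\lv\mu(x,y)=i<\ell\ \Longrightarrow\ (t(x),t(y))\in\Gamma_i.
\end{equation}

Granting this, combine these labellings by $*$. The result $\mu$ is admissible, and it satisfies \eqref{eq:sep} for all pairs because the $\Gamma_i$ are nested. Change each $\mu(o,x)$ to $t(x)$. A triangle $o,x,y$ is still consistent: by \eqref{eq:sep} if $\lv\mu(x,y)<\ell$, because $t(x),t(y)$ are twins if $\lv\mu(x,y)=\ell$, and by \eqref{G} otherwise. So we have a solution.

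To prove the claim, first suppose $x,y$ lie in different components of $X$. Merge the component of $x$ to one point and the rest of $X$ to another. Join these two points and $o$ by a single colour from $L_\ell$.

Otherwise choose a path $P$ from $x$ to $y$ with as few edges of level $\ell-1$ as possible, then as few of level $\ell-2$, and so on. Read $t$ along $P$ and delete closed subwalks. This gives distinct values $t_0=t(x),\dots,t_r=t(y)$ with $(t_{i-1},t_i)\in\Gamma_{w_i}$, where $r<n$ and $w=w_1\cdots w_r$ is a subsequence of the levels along $P$. Say that a walk \emph{covers} a word if it has a subsequence of edges whose levels are at least the successive letters of the word.

Every path $Q$ from $x$ to $y$ covers $w$. To see this, cut $Q$ at its visits to $P$. A piece that is not an edge of $P$ forms a cycle with the part $P'$ of $P$ between its ends. Let $j$ be the highest level on this cycle. By the choice of $P$, the piece has at least as many edges of level $j$ as $P'$ has, hence at least $n$. So it covers the part of $w$ contributed by $P'$. By induction, whenever $Q$ is at a vertex of $P$, it has covered the part of $w$ contributed by $P$ up to that vertex. It follows that every walk from $x$ to $y$ covers $w$.

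Let $\varphi(u)$ be the largest $i\leq r$ such that every walk from $x$ to $u$ covers $w_1\cdots w_i$. Then $\varphi(x)=0$ and $\varphi(y)=r$. The ends of an edge of level $j$ either have equal values of $\varphi$, or have values $i-1$ and $i$ with $w_i\leq j$. By the witness property, a strong representation $\rho$ has points $z,z_0,\dots,z_r$ with $\rho(z,z_i)=t_i$ and $\rho(z_{i-1},z_i)\in L_{w_i}$. Pull $\rho$ back along the map $o\mapsto z$, $u\mapsto z_{\varphi(u)}$. This labelling is admissible, and the triangle $z,z_0,z_r$ gives \eqref{eq:sep}.
\end{proof}

\section{Network Satisfaction Problem}

We turn to the algorithm.

\begin{lemma}\label{lem:algorithm}
If $\A$ is tame, the existence of a solution to a network over $\A$ can be decided in polynomial time.
\end{lemma}
\begin{proof}
We may assume that the labels of $(N,\lambda)$ are symmetric and that its loops are labelled $\id$. First suppose $\A=\A^-$, and fix a tame grading with top level $k$.

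A \emph{relaxed solution} is a solution of the network obtained by adding $\id$ to every label. There is at least one, in which all nodes are merged. Relaxed solutions are closed under $*$. So there is one, $\mu^*$, whose level $h^*(x,y)=\lv\mu^*(x,y)$ is as high as possible at every pair. The network has a solution exactly when $h^*(x,y)>0$ for every pair with $\id\not\leq\lambda(x,y)$. It therefore suffices to compute $h^*$.

We maintain a symmetric bound $h\geq h^*$, initially $k$ on pairs of distinct nodes and $0$ on loops. Fix an atom $e_j$ on each level $j$. An \emph{$\ell$-colouring} gives each unordered pair with $h=\ell$ a colour from $L_\ell$ that is below its label. We require that every triangle on which the maximum of $h$ is $\ell$ becomes consistent when each of its sides with $h=j<\ell$ is labelled $e_j$.

If there is an $\ell$-colouring for every $\ell\geq1$, then by \eqref{G} these combine to a relaxed solution, so $h=h^*$. For each $\ell$ we show how either to confirm that there is an $\ell$-colouring, or to find a pair with $h^*<h$. In the latter case we lower $h$ by one at that pair and start again. This happens at most $k|N|^2$ times.

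\medskip
\emph{Free levels.} Put $\bot=e_{\ell-1}$. A \emph{partial} $\ell$-colouring may also use the value $\bot$ on any pair with $h=\ell$, and nothing is required of a triangle whose sides with $h=\ell$ all receive $\bot$. Partial $\ell$-colourings are the solutions of an instance of a fixed constraint satisfaction problem on $L_\ell\cup\set\bot$, with lists and with a relation of arity at most three for each triangle. By Lemma~\ref{lem:basic}.\ref{b:star}, these relations are preserved by $*$, which is a semilattice operation on each set $\set{\bot,x}$.

Let $g$ be a polymorphism of $\mathbf T$, where $T=L_\ell$. Define $\hat g(\bot,\dots,\bot)=\bot$, and otherwise
\[
\hat g(u_1,\dots,u_n)=g(u_1*u,\dots,u_n*u),\qquad\text{where }u=u_1*\dots*u_n.
\]
Then $\hat g$ extends $g$ and always returns one of its arguments. It also preserves each triangle relation. Indeed, given tuples in the relation, the substitution of $u_i*u$ for $u_i$ produces tuples in the relation that all have $\bot$ in the same positions. On the other positions the relation is a subset of $T$, or some $\Gamma_j$, or $T^3$, and $g$ preserves all of these. So Bulatov's condition holds.

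We can therefore test, for each pair with $h=\ell$, whether some partial $\ell$-colouring avoids $\bot$ there. By \eqref{G}, $\mu^*$ induces a partial $\ell$-colouring that uses $\bot$ just where $h^*<\ell$. So a pair that fails the test has $h^*<h$. If no pair fails, combining the partial colourings by $*$ gives an $\ell$-colouring.

\medskip
\emph{Gallai levels.} Here $E_{\ell-1}$ and $E_\ell$ are equivalences. If either of the relations $h<\ell$ and $h\leq\ell$ is not transitive, we have found a pair with $h^*<h$. Otherwise call the classes of $h<\ell$ \emph{blocks}, and treat each class of $h\leq\ell$ separately.

For distinct blocks $U,V$, let $\Lambda(U,V)$ be the set of classes of twins $T$ such that $U\times V$ can be coloured from $T$, respecting the labels and the triangles within $U\cup V$. For each $T$ this is an instance of $\mathrm{CSP}(\mathbf T)$, so it is decidable in polynomial time. A triangle that meets three blocks is consistent exactly when two of its colours are twins. So it suffices to choose a member of each $\Lambda(U,V)$ so that no three blocks show three different classes.

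Let $\mathcal Y$ be a set of at least two blocks. For each two classes of twins $T,T'$, start from the partition of $\mathcal Y$ into singletons. Repeatedly unite two parts if neither $T$ nor $T'$ belongs to all the sets $\Lambda(U,V)$ between them. If at least two parts remain for some $T,T'$, assign one of $T,T'$ between each two parts, and continue recursively inside the parts. There are linearly many recursive calls. If they all succeed, no three blocks show three different classes, and we have an $\ell$-colouring.

Suppose instead that, for some $\mathcal Y$, every choice of $T,T'$ leaves a single part. The relation $h^*<\ell$ divides $\bigcup\mathcal Y$ into classes, each a union of blocks. All the colours that $\mu^*$ uses between two of these classes are twins. By \eqref{G}, their class of twins belongs to each $\Lambda(U,V)$ between the two. No triangle of $\mu^*$ shows three different classes of twins.

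If $h^*<\ell$ had at least two classes in $\bigcup\mathcal Y$, Theorem~\ref{thm:gallai} would give a non-trivial partition of $\mathcal Y$ and two classes of twins $T,T'$. Our procedure for $T,T'$ would never unite blocks from different parts of that partition, a contradiction. So $h^*<\ell$ throughout $\bigcup\mathcal Y$, and any pair from two different blocks of $\mathcal Y$ has $h^*<h$.

\medskip
Finally, suppose $\A$ has a matching atom $m$. Replace $m$ by $\id$ in every label. The same replacement turns solutions of the old network into solutions of the new one, which is a network over $\A^-$. Compute $h^*$ for the new network, and reject if it has no solution.

Every solution of the old network uses only $\id$ and $m$ inside each class of $h^*=0$. Conversely, if each class has a solution using only $\id$ and $m$, then these combine with $\mu^*$ to a solution of the old network. Whether a class has such a solution is a system of linear equations modulo $2$.
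\end{proof}

\begin{theorem}\label{thm:main}
Let $\A$ be a finite symmetric relation algebra with a strong representation. If $\A$ is tame, then qualitative satisfiability of networks over $\A$ is in {\bf P}. If $\A$ is not tame, and every consistent atomic network with at most three colours is strongly satisfiable, then it is {\bf NP-complete}.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:algorithm} and Lemma~\ref{lem:basic}.\ref{b:qual}. For the second, recall that the problem is in {\bf NP}. If $\A^-$ has no grading, apply Theorem~\ref{thm:graded}. Otherwise fix a grading, which is not tame. If some level is neither free nor Gallai, apply Lemma~\ref{lem:level}. If some $\mathbf T$ fails Bulatov's condition, apply Lemma~\ref{lem:lists} and Theorem~\ref{thm:bulatov}. In both cases Lemma~\ref{lem:basic}.\ref{b:qual} completes the proof.
\end{proof}

\begin{theorem}\label{thm:universal}
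Let $\A$ be a finite symmetric relation algebra with a universal representation. The network satisfaction problem over $\A$, whether strong or qualitative, is in {\bf P} if $\A$ is tame and is {\bf NP-complete} otherwise. Tameness is decidable from the composition table.
\end{theorem}
\begin{proof}
The two problems coincide, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
In \cite{BJKKW25} a representation need not send $1$ to $D\times D$, and it is called \emph{fully universal} if every consistent atomic network embeds into it. The dichotomy also holds for finite symmetric algebras with a fully universal representation in this sense. Such an algebra is a finite product of simple algebras. Each factor has a strong representation, and each consistent atomic network over a factor is strongly satisfiable. So Theorem~\ref{thm:main} classifies the strong satisfaction problem of each factor. A network over the product is satisfiable exactly when its projection to some factor is. The problem is therefore in {\bf P} if all factors are tame, and {\bf NP-complete} otherwise.
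\end{remark}

\begin{remark}\label{rem:primitive}
The assumption about three colours was used only for a level $L_\ell$ that is not free, and for which $E_{\ell-1}$ and $E_\ell$ are both equivalences. Suppose that $\id$ and $1$ are the only equivalences of $\A$, and that some triple of colours $(a,a,b)$ is forbidden. Then there is no such level, since it would contain all the colours. So for these algebras qualitative satisfiability is in {\bf P} or is {\bf NP-complete}, assuming only that $\A$ is finite, symmetric and has a strong representation.
\end{remark}

\section{Conclusion}

For finite symmetric relation algebras with a universal representation, the Really Big Complexity Problem has an effective answer. In the tractable cases the atoms form levels, apart from a possible matching atom, and a network is solved by putting every edge as high as it can go. Each level contributes a finite conservative constraint problem and, possibly, a Gallai recursion. The existence of the levels is forced, on pain of {\bf NP}-hardness, by strong representability alone.

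We have not classified two further cases. The first is qualitative satisfaction over symmetric strongly representable algebras that fail the assumption on three colours. Here the only obstacle is a level that obeys the tetrahedron rule and lies between two equivalences, but contains a consistent triple without twins. The second is the case of atoms that are not self-converse. Symmetry is used throughout our proofs, notably in passing from \eqref{R} to \eqref{G}, and the dichotomy for arbitrary finite relation algebras with a universal representation remains open.

\end{document}
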